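# The Doubling Law: Optimal Variance Reduction for Any-Order Stochastic Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic automatic differentiation (AD) estimates derivatives of any order through discrete sampling steps, and the *Storchastic* framework attaches a baseline to every term of such an estimate. However, its analysis does not say how much variance can be removed. We settle this for a layer of $k$ independent binary nodes with a smooth black-box cost. For fixed $n$ and $m\le 2^n$ cost evaluations, the minimax variance of an unbiased $n$-th order estimate has order $k^{\,n-\lfloor\log_2m\rfloor}$. Thus $2^n$ evaluations are necessary and sufficient for variance that stays bounded as $k$ grows, whereas the leave-one-out baseline needs $\Omega(k^{n-1})$. The lower bound covers adaptive, nonlinear and slightly biased estimators. Furthermore, a single surrogate loss attains it at all orders. Finally, we determine sharp constants, which for $m\ge2^n$ are given by the Kruskal–Katona theorem.

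## 1 Introduction

Meta-learning and second-order optimization require higher derivatives of expected costs. When the random variables are discrete, these derivatives are usually estimated with score functions. Every further differentiation multiplies the estimate by another sum of scores, so with $k$ stochastic nodes the variance at order $n$ grows like $k^n$.

Van Krieken, Tomczak and ten Teije [1] address this in *Storchastic*. Building on DiCE [2] and on Mao et al. [3], they extend control variates, such as the leave-one-out baseline [4], to all orders. They also observe that the two-sample estimator ARM [5] works only at first order. Their results guarantee unbiasedness, but do not quantify the reduction in variance.

We show that much more reduction is possible, and determine how much. On smooth costs, the leave-one-out baseline removes only one of the $n$ factors of $k$. An optimal estimator removes one factor *each time the number of cost evaluations doubles*. Evaluations between two powers of two do not change the exponent.

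Our contributions are:

1. We construct a surrogate loss that uses $2^r$ evaluations and removes up to $r$ factors at every order (Section 3.1).
2. We prove a matching lower bound for all black-box estimators (Theorem 2, Section 3.2).
3. We find sharp constants at powers of two and at every budget $m\ge2^n$ (Section 3.3).
4. We show that the threshold $2^n$ persists with small bias, and for a scalar parameter when the variance must be bounded at all parameter values (Section 3.4).

## 2 Background

We write $[k]=\{1,\dots,k\}$, $x_S=\prod_{i\in S}x_i$ and $k^{\underline j}=k(k-1)\cdots(k-j+1)$. The order of differentiation satisfies $1\le n\le k$, and $N=\binom kn$. The letter $C$ denotes absolute constants.

### 2.1 Stochastic Layers

We study the stochastic computation graph [6] in which independent nodes $x_1,\dots,x_k\in\{-1,1\}$, with means $\theta_i$ and joint law $p_\theta$, feed a cost $f$. A lower bound for this graph applies to every framework that handles general graphs. Unless stated otherwise, $\theta\in[-\frac12,\frac12]^k$. Norms $\|\cdot\|_4$ are taken under $p_\theta$.

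Every cost is a multilinear polynomial in $x$. We write $\partial_Sf$ for its mixed derivative in the coordinates $S$. The $n$-th derivative of the expected cost in direction $v$ is
$$D_f[v]=\frac{d^n}{dt^n}\mathbb E_{\theta+tv}f\,\Big|_{t=0}=n!\sum_{|S|=n}D_Sv_S,\qquad D_S=\mathbb E_\theta\,\partial_Sf .$$

### 2.2 Problem Statement

An *$m$-evaluation estimator* knows $\theta$ and evaluates $f$ at no more than $m$ points of $\{-1,1\}^k$. It may choose them randomly and adaptively. By any measurable rule, it then returns a homogeneous polynomial $\hat D[v]$ of degree $n$. We write $n!\hat D_S$ for the coefficient of $v_S$. As with a surrogate loss, sampling precedes the choice of direction. The estimator is *unbiased* if $\mathbb E\hat D[v]=D_f[v]$ for all $f$ and $v$.

We measure smoothness at a scale $0<\lambda\le1$ by
$$\|f\|_\lambda^2=\max_{0\le j\le n}\ \lambda^{-j}\,j!\sum_{|S|=j}\|\partial_Sf\|_4^2 .$$
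The *minimax variance* $V^*$ is the infimum of all $V$ for which some unbiased $m$-evaluation estimator satisfies
$$\operatorname{Var}\hat D[v]\le V\|f\|_\lambda^2\qquad\text{for all }f\text{ and all }v\in[-1,1]^k. \tag{1}$$

### 2.3 Example: A Wide Discrete Latent Layer

Consider a decoder loss $f(x)=\ell(\frac1k\sum_iW_ix_i)$ with vectors $\|W_i\|\le1$. Suppose $\ell$ and its first $n$ derivatives have operator norm at most one on the unit ball. Then $|\partial_Sf|\le k^{-|S|}$ for $|S|\le n$. Hence $\|f\|_{1/k}\le1$ and $|D_f[v]|\le1$. The rates in the abstract refer to this scale, $\lambda=1/k$.

### 2.4 MagicBox and the Leave-One-Out Baseline

The MagicBox operator is $\square(l)=\exp(l-\bot(l))$, where $\bot$ stops gradients [2]. Put $\rho_i=\square(\log p_\theta(x_i))$. An AD library treats $\rho_i$ as the function $\theta'\mapsto p_{\theta'}(x_i)/p_\theta(x_i)$ and differentiates it at $\theta'=\theta$. The DiCE loss is $SL_0=f(x)\prod_i\rho_i$. A baseline $b$ adds the term $(1-\prod_i\rho_i)b$.

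The leave-one-out estimator draws $m\ge2$ independent samples of the layer. At $\theta=0$, writing $\sigma_j=\sum_{|S|=j}x_S$, it returns
$$\hat D[\mathbf 1]=\frac{n!}m\sum_a\sigma_n(x^a)\Big(f(x^a)-\frac1{m-1}\sum_{b\ne a}f(x^b)\Big).$$
Take $n\ge2$ and $f=\sigma_1/k$. The terms $\sigma_n(x^a)f(x^a)$ are centered, independent, and orthogonal to the cross terms. The product $\sigma_n\sigma_1$ has the orthogonal component $(k-n+1)\sigma_{n-1}$, whose second moment is $n(k-n+1)N\ge kN$. So, even for this linear cost,
$$\operatorname{Var}\hat D[\mathbf 1]\ \ge\ \frac{n!^2N}{km}\ \sim\ \frac{n!\,k^{n-1}}m\qquad(k\to\infty). \tag{2}$$

## 3 The Doubling Law

We first construct the estimator and then show that it is optimal. Next we refine the constants and relax the assumptions. Full proofs are in the appendices.

### 3.1 A Surrogate Loss with Higher-Order Baselines

A baseline makes derivative estimates insensitive to constants in $f$. We want them to be insensitive to all polynomials of degree below $r$, where $1\le r\le k$.

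Draw $x,y\sim p_\theta$ independently, and give each node an independent uniform color $c_i\in[r]$. For $J\subseteq[r]$, let $z^J$ agree with $y$ on nodes whose color is in $J$, and with $x$ elsewhere. The $2^r$ evaluations $f(z^J)$ determine
$$\Delta_I=\sum_{J\subseteq I}(-1)^{|J|}f(z^J),\qquad I\subseteq[r].$$
Let $\pi_j=r^{\underline j}/r^j$ be the probability that $j$ given nodes have distinct colors.

**Algorithm 1: the surrogate loss $SL_r$.**

1. Set $A_\emptyset\gets1$, and $A_I\gets0$ for all other $I\subseteq[r]$.
2. For $i=1,\dots,k$, and for every $I$ containing $c_i$:
   - if $I\ne[r]$, set $A_I\gets A_I+(\rho_i-1)A_{I\setminus\{c_i\}}$;
   - if $I=[r]$, set $A_I\gets\rho_iA_I+(\rho_i-1)A_{I\setminus\{c_i\}}$.
3. Return $SL_r=\sum_{I\subseteq[r]}A_I\Delta_I/\pi_{|I|}$.

Apart from the evaluations, this takes $O(2^rk)$ operations. For $r=1$ it is the *Storchastic* loss with baseline $f(y)$.

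**Theorem 1.** *For $0\le r\le k$, the derivatives of $SL_r$ are unbiased at every order. With $j=\min(n,r)$, its $n$-th derivative in any direction $v\in[-1,1]^k$ satisfies*
$$\mathbb E\,\hat D[v]^2\ \le\ e^{2r}64^n\,n!\,k^n\min_{\deg q<j}\|f-q\|_4^2\ \le\ e^{2r}C^n(n-j)!\,k^n\lambda^j\|f\|_\lambda^2 .$$
*For $j=0$, the minimum is taken at $q=0$.*

The first bound is what one would obtain by subtracting the best polynomial control variate of degree below $j$. Such a polynomial has of order $k^{j-1}$ coefficients, and the algorithm never computes them.

The difference $SL_r-SL_0$ has mean zero at all orders, as *Storchastic* requires of a control variate.

### 3.2 The Minimax Variance

Our main result says that no estimator improves on this rate.

**Theorem 2.** *Let $1\le m\le N/2$ and $r=\min(n,\lfloor\log_2m\rfloor)$. Then*
$$C^{-n}\,\frac{(n-r)!\,k^n\lambda^r}{m}\ \le\ V^*\ \le\ C^{n}\,\frac{(n-r)!\,k^n\lambda^r}{m}.$$

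For $\lambda=1/k$, the orders in $k$ are as follows. The last column is the lower bound (2).

| | $m=1$ | $m=2,3$ | $m=4,\dots,7$ | $m=8$ | Leave-one-out, any fixed $m$ |
|---|---|---|---|---|---|
| Hessian | $k^2$ | $k$ | $1$ | $1$ | $k$ |
| Third derivative | $k^3$ | $k^2$ | $k$ | $1$ | $k^2$ |

In particular, no repair of ARM that keeps two evaluations can estimate Hessians with bounded variance. A third evaluation does not suffice either.

The hard costs are draws from the Gaussian process
$$G(x)=\sum_{S\subseteq[k]}\varepsilon^{|S|/2}g_Sx_S,\qquad\varepsilon=\lambda/k, \tag{3}$$
where the $g_S$ are independent standard Gaussians. Its covariance $\prod_i(1+\varepsilon x_iy_i)$ is a radial basis function kernel on the cube. The idea is that fewer than $2^{r+1}$ evaluations cannot cancel the terms of degree at most $r$, even approximately. Those terms then mask the terms of degree $n$. Lemma 1 makes this quantitative.

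### 3.3 Sharp Constants

For the cost (3) we can also identify leading constants. Let $\theta=0$, and let $R^*$ be the infimum, over unbiased $m$-evaluation estimators, of
$$\mathbb E\sum_{|S|=n}\hat D_S^2\ \Big/\ \mathbb E\sum_{|S|=n}D_S^2 .$$
The expectations include the draw of $G$, so $R^*-1$ is the optimal relative variance.

Let $K$ be the largest number of $n$-sets in a family of at most $m$ subsets of $[k]$ that is closed under taking subsets.

**Theorem 3.**

*(a) If $m=2^r$ with $0\le r\le n$, then*
$$\frac1{1+3m^2\lambda}\ \le\ \frac{R^*}{\binom kr\binom nr^{-1}(k/\lambda)^{n-r}}\ \le\ e^\lambda .$$

*(b) If $2^n\le m\le2^k$, then $\lim_{\lambda\to0}R^*=N/K$.*

By the Kruskal–Katona theorem [7], an initial segment of the $n$-sets in colexicographic order has the fewest subsets among families of its size. This makes $K$ explicit. For Hessians with $k\ge4$, the budgets $m=4,\dots,11$ give $K=1,1,2,3,3,4,5,6$. In this limit, a fifth evaluation gains nothing.

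### 3.4 Biased Estimators and Scalar Parameters

The authors of [1] suggest allowing bias. Put $\tau=k^{\underline n}\varepsilon^{n/2}$, the natural size of an $n$-th derivative when $\|f\|_\lambda=1$. For $\lambda=1/k$, it tends to one as $k$ grows.

**Theorem 4.** *Let $\theta=0$, $m<2^n$ and $\lambda\le1/(300m^2)$. Suppose an $m$-evaluation estimator satisfies (1), and its bias is at most $\tau\|f\|_\lambda/(20\sqrt n)$ for all $f$ and $v\in[-1,1]^k$. Then $V$ obeys the lower bound of Theorem 2.*

One may also fix the direction in advance. Let $\theta=t\mathbf 1$ with $t\in(-1,1)$, and let $\lambda=1/k$. Write $V_t$ for the minimax variance when only $D_f[\mathbf 1]$ must be estimated without bias.

**Theorem 5.** *If $m\ge2^n$, then $V_t\le1$ for every $t$. If $m<2^n$ and $r=\lfloor\log_2m\rfloor$, there is $c=c(n,m)>0$ such that, for all large $k$,*
$$1+V_{1-2/k}\ge c\,k^{2(n-r)},\qquad 1+V_0\ge c\,k^{\,n-3r/2}.$$

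So $2^n$ remains the exact threshold for variance bounded uniformly in $k$ and $t$. Even at $t=0$ alone, at least $2^{2n/3}$ evaluations are needed.

## 4 Related Work

Any-order baselines were developed in [1, 3]. Farquhar et al. [8] and Tang et al. [9] reduce variance further with value functions or with bias. The latter also expand likelihood ratios in products of $\rho_i-1$. Our construction iterates the telescoping identity of [1], and combines it with color-coding [10] and the alternating sums of hybrid samples used in sensitivity analysis [11].

At first order, coupled estimators [5, 12, 13] are well developed, and GradInf [14] automates their construction. The estimators in Theorem 3 extend local expectation gradients [15] and the bit-flip estimator of Kunes et al. [13], who ask for optimal estimators under an evaluation budget. Coupled finite differences for higher derivatives appear in [16, 17]. We know of no earlier minimax rate for our higher-order problem.

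It is classical that exactly annihilating all polynomials of degree below $r$ requires $2^r$ points of the cube [18]. Quantitative relatives arise in population recovery [19, 20]. Lemma 1 gives the level-by-level form needed here, by averaging a discrete uncertainty principle [21]. Our treatment of adaptive Gaussian observations follows [22]. Theorem 3(b) uses the ideas of least interpolation spaces [23] and standard monomials [24].

## 5 Conclusion

We determined how far any-order variance reduction can go on a smooth binary layer. Each doubling of the budget gains one factor of smoothness, up to $2^n$ evaluations, and one surrogate loss realizes all these gains.

Our budget is a cap on the evaluations in one estimate. Under a bound on their expectation, one could instead run $SL_n$ occasionally and reweight it. The model also excludes gradients of a continuous extension of $f$, and critics trained on uncounted evaluations. We have not determined the exact threshold in Theorem 5 at $t=0$, or the sharp constants between powers of two below $2^n$.

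## A The Information in $m$ Evaluations

Put $\phi(x)=(\varepsilon^{|S|/2}x_S)_{S\subseteq[k]}$, so that $G(x)=\langle g,\phi(x)\rangle$. These vectors are linearly independent, because they are the rows of a Hadamard matrix with rescaled columns. We may assume that an estimator evaluates exactly $m$ distinct points.

For a set $X$ of points, let $P_X$ be the orthogonal projection onto the span of $\phi(X)$. Let $\Pi_j$ project onto the coordinates with $|S|=j$. Define
$$\Gamma=\max_{|X|=m}\operatorname{tr}(\Pi_nP_X)\le m .$$
A vector in the range of $P_X$ has the form $u=\sum_{x\in X}\mu(x)\phi(x)$. Its coordinates are $\varepsilon^{|S|/2}\hat\mu(S)$, where $\hat\mu(S)=\sum_x\mu(x)x_S$.

**Lemma 1.** *Let $|X|=m$ and $r=\lfloor\log_2m\rfloor<n$. Every $u$ in the range of $P_X$ satisfies*
$$\|\Pi_nu\|^2\le\kappa\binom{k-r}{n-r}\varepsilon^{n-r}\sum_{i\le r}\lambda^{r-i}\|\Pi_iu\|^2,$$
*where $\kappa=1$ if $m=2^r$, and $\kappa=m3^{n-r}$ otherwise. Consequently,*
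$$\Gamma\le m^2(3\lambda)^{n-r}/(n-r)! . \tag{4}$$

*Proof.* Fix $S$, and let $\nu$ be the marginal of $\mu$ on the coordinates $S$. It has at most $m$ nonzero values. By Cauchy–Schwarz and Parseval,
$$\hat\mu(S)^2\le m\sum_y\nu(y)^2=m2^{-|S|}\sum_{T\subseteq S}\hat\mu(T)^2. \tag{5}$$
Put $w_j=\sum_{|S|=j}\hat\mu(S)^2/k^{\underline j}$. Each $i$-set lies in $k^{\underline j}/(k^{\underline i}(j-i)!)$ sets of size $j$. Summing (5) over $|S|=j$ therefore gives
$$(2^j/m-1)\,w_j\le\sum_{i<j}\frac{w_i}{(j-i)!}.$$
Let $B=\sum_{i\le r}w_i$ and $b_t=t!\,w_{r+t}$. For $t\ge1$ we obtain
$$(2^{r+t}/m-1)\,b_t\le B+\sum_{s=1}^{t-1}\binom tsb_s. \tag{6}$$
If $m=2^r$, induction gives $b_t\le B$, because the binomial coefficients in (6) sum to $2^t-2$.

In general $m\le2^{r+1}-1$, and we claim $b_t\le m3^tB$. For $t=1$, the coefficient on the left of (6) is at least $1/m$, which proves the claim. For $t\ge2$, that coefficient is at least $2^{t-1}-1$. By induction and $4^t\le6^t/2$, the right side is at most
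$$mB(4^t-3^t)\le mB(2^{t-1}-1)3^t .$$

Thus $w_n\le\kappa B/(n-r)!$ in both cases. Substitute $\|\Pi_ju\|^2=\varepsilon^jk^{\underline j}w_j$ and use $\varepsilon^{r-i}k^{\underline r}/k^{\underline i}\le\lambda^{r-i}$ to get the first statement. Summing it over an orthonormal basis of the range of $P_X$ gives (4). ∎

The next lemma handles adaptivity. The *transcript* $\mathcal T$ consists of the estimator's random seed and the observed costs.

**Lemma 2.**

*(a) When the cost is $G$, we have $\mathbb E\|\Pi_n\mathbb E[g\mid\mathcal T]\|^2\le\Gamma$.*

*(b) Let $h=\langle\eta,\phi\rangle$, where $\eta$ is a function of a variable $a$ that is independent of $g$ and the seed. Write $\mathbb E_0,\mathbb E_1$ for expectations under the costs $G$ and $G+h$. Every square-integrable $Z=Z(\mathcal T,a)$ satisfies*
$$(\mathbb E_1Z-\mathbb E_0Z)^2\le\mathbb E_0\|P_X\eta\|^2\;(\mathbb E_0Z^2+\mathbb E_1Z^2),$$
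*where $X$ is the set of evaluated points.*

*Proof.* Apply Gram–Schmidt to the queried vectors $\phi(x)$ in order, obtaining $\omega_1,\dots,\omega_m$. The observations are equivalent to the numbers $\xi_s=\langle g,\omega_s\rangle$. Each $\omega_s$ is determined by the seed and $\xi_1,\dots,\xi_{s-1}$.

By induction on $s$, given the seed and $\xi_1,\dots,\xi_s$, the component of $g$ orthogonal to $\omega_1,\dots,\omega_s$ is standard Gaussian on that complement. Hence each $\xi_s$ is conditionally $\mathcal N(0,1)$, and $\mathbb E[g\mid\mathcal T]=\sum_s\xi_s\omega_s$. The summands are martingale differences, so
$$\mathbb E\|\Pi_n\mathbb E[g\mid\mathcal T]\|^2=\mathbb E\sum_s\|\Pi_n\omega_s\|^2\le\Gamma .$$

Under $G+h$, the conditional law of the $s$-th number is $\mathcal N(\langle\eta,\omega_s\rangle,1)$. Let $p_0,p_1$ be the two densities of $(\mathcal T,a)$. The chain rule gives $\mathrm{KL}(p_0\|p_1)=\frac12\mathbb E_0\|P_X\eta\|^2$. By Cauchy–Schwarz,
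$$(\mathbb E_1Z-\mathbb E_0Z)^2\le\int(\sqrt{p_1}-\sqrt{p_0})^2\cdot\int Z^2(\sqrt{p_1}+\sqrt{p_0})^2 .$$
The first factor is at most the KL divergence. The second is at most $2(\mathbb E_0Z^2+\mathbb E_1Z^2)$. ∎

We record two consequences. For an unbiased estimator run on $G$, with finite second moments,
$$\mathbb E\big[\hat D_S\,\mathbb E[g_S\mid\mathcal T]\big]=\mathbb E[\hat D_Sg_S]=\mathbb E[D_Sg_S]=\varepsilon^{n/2}.$$
Sum over $|S|=n$, then apply Cauchy–Schwarz and Lemma 2(a):
$$\mathbb E\sum_{|S|=n}\hat D_S^2\ge N^2\varepsilon^n/\Gamma. \tag{7}$$

Also, at each $x$ the variable $\partial_SG(x)$ is centered Gaussian with variance $\varepsilon^{|S|}(1+\varepsilon)^{k-|S|}\le e\,\varepsilon^{|S|}$. Jensen's inequality gives $\mathbb E\|\partial_SG\|_4^2\le\sqrt3\,e\,\varepsilon^{|S|}$. Bounding the maximum in the norm by a sum, we get for every $\theta\in[-1,1]^k$
$$\mathbb E\|G\|_\lambda^2\le\sqrt3\,e\,(n+1)\le10n. \tag{8}$$

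## B Analysis of the Surrogate Loss

We need a standard inequality of Efron–Stein type, and include its proof.

**Lemma 3.** *If $h$ is orthogonal in $L^2(p_\theta)$ to all polynomials of degree below $j$, then $\|h\|_4^2\le9^j\sum_{|S|=j}\|\partial_Sh\|_4^2$.*

*Proof.* The cases $j=0$ and $k=0$ are immediate. We use induction on $k$. Write $h=h_0+Y$, where $h_0$ is the average of $h$ over $x_k$ and $Y=(x_k-\theta_k)\partial_kh$. Since $\mathbb Eh_0^3Y=0$ and $4h_0Y^3\le2h_0^2Y^2+2Y^4$,
$$\mathbb Eh^4\le\mathbb Eh_0^4+8\,\mathbb Eh_0^2Y^2+3\,\mathbb EY^4\le\big(\|h_0\|_4^2+4\|Y\|_4^2\big)^2 .$$
As $|x_k-\theta_k|\le3/2$, this gives $\|h\|_4^2\le\|h_0\|_4^2+9\|\partial_kh\|_4^2$.

The function $h_0$ is orthogonal to degrees below $j$, and $\partial_kh$ to degrees below $j-1$. Apply the induction hypothesis to both, and use $\|\partial_Sh_0\|_4\le\|\partial_Sh\|_4$. ∎

**Proof of Theorem 1.** The loss $SL_0$ is unbiased because $\prod_i\rho_i$ is a likelihood ratio. For $r\ge1$, define
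$$U_S=\prod_{i\in S}(\rho_i-1)\quad(|S|<r),\qquad U_S=\prod_{i\in S}(\rho_i-1)\prod_{i>\max S}\rho_i\quad(|S|=r).$$
Expand $\prod_i(1+(\rho_i-1))$, and group the terms with at least $r$ factors by their $r$ smallest indices. This gives $\prod_i\rho_i=\sum_{|S|\le r}U_S$. By induction over its loop, Algorithm 1 computes $A_I$ as the sum of $U_S$ over the sets $S$ that the coloring maps bijectively onto $I$.

*Unbiasedness.* Fix the coloring, such a set $S$, and a nonempty $J\subseteq I$. Some $i\in S$ has its color in $J$. The variable $x_i$ enters $U_Sf(z^J)$ only through the centered factor $\rho_i-1$, so this product has mean zero. Only $J=\emptyset$ remains. Averaging over colorings cancels $\pi_{|S|}$, and
$$\mathbb E\,SL_r(\theta')=\sum_{|S|\le r}\mathbb E[U_Sf(x)]=\mathbb E_{\theta'}f .$$
All sums are finite, so we may differentiate any number of times. The argument also permits $f$ to depend smoothly on $\theta'$.

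*Second moment.* Along $\theta'=\theta+tv$ we have $\rho_i-1=ts_i$, where $s_i=v_i(x_i-\theta_i)/(1-\theta_i^2)$. Only the $\binom rj$ sets with $|I|=j$ contribute to the coefficient of $t^n$. Hence
$$\hat D[v]=\frac{n!}{\pi_j}\sum_{|I|=j}H_I\Delta_I,\qquad H_I=\sum_{S\in\mathcal F_I}s_S,$$
where each $\mathcal F_I$ is a family of $n$-sets that depends only on the coloring. This also holds for $r=0$, with $\pi_0=1$ and $\Delta_\emptyset=f(x)$.

Condition on the coloring. Lemma 3 gives $\|H_I\|_4^2\le9^nN(4/3)^{2n}=16^nN$. A monomial of degree below $j$ misses some color of $I$, so its contributions to $\Delta_I$ cancel in pairs. Each $z^J$ has law $p_\theta$. Therefore $\|\Delta_I\|_4\le2^j\|f-q\|_4$ whenever $\deg q<j$.

Hölder's inequality and the triangle inequality now give the first bound, using $\binom rj/\pi_j=r^j/j!\le e^r$ and $n!N\le k^n$.

For the second bound, let $q$ be the $L^2(p_\theta)$ projection of $f$ onto degrees below $j$. Lemma 3 gives $\|f-q\|_4^2\le(9\lambda)^j\|f\|_\lambda^2/j!$. Finally, $n!/j!\le2^n(n-j)!$. ∎

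## C Proof of Theorem 2

For the upper bound, average $\lfloor m/2^r\rfloor\ge m/2^{r+1}$ independent copies of $SL_r$ and apply Theorem 1.

For the lower bound, run an unbiased estimator satisfying (1) on $G$. We have
$$\mathbb ED_S^2=\varepsilon^n\prod_{i\notin S}(1+\varepsilon\theta_i^2)\le e^{1/4}\varepsilon^n\le\tfrac43\varepsilon^n .$$
Since $N/\Gamma\ge N/m\ge2$, inequality (7) gives
$$\mathbb E\sum_{|S|=n}(\hat D_S-D_S)^2\ge N\varepsilon^n\Big(\frac N\Gamma-\frac43\Big)\ge\frac{N^2\varepsilon^n}{3\Gamma}.$$
Let $v$ be uniform on $\{-1,1\}^k$. The monomials $v_S$ are orthonormal, and monomials with repeated indices reduce to lower degrees. By (1), (8) and Bessel's inequality,
$$10nV\ \ge\ \mathbb E(\hat D[v]-D_G[v])^2\ \ge\ n!^2\,\frac{N^2\varepsilon^n}{3\Gamma}\ =\ \frac{\tau^2}{3\Gamma}.$$

It remains to bound $\tau^2/\Gamma$. Since $k^{\underline n}/k^n\ge n!/n^n\ge e^{-n}$, we have $\tau^2\ge e^{-2n}k^n\lambda^n$. If $m\ge2^n$, use $\Gamma\le m$. If $m<2^n$, then (4) gives $\Gamma\le m6^n\lambda^{n-r}/(n-r)!$. In both cases,
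$$\tau^2/\Gamma\ge(6e^2)^{-n}(n-r)!\,k^n\lambda^r/m, \tag{9}$$
which proves the theorem. ∎

## D Proof of Theorem 3

At $\theta=0$ we have $\mathbb E\sum_SD_S^2=N\varepsilon^n$. So (7) gives $R^*\ge N/\Gamma$.

### D.1 Powers of Two

Let $|X|=m=2^r$. If $r\ge1$, delete one point from $X$. This lowers $\operatorname{tr}(\Pi_rP_X)$ by at most one. Applying (4) at order $r$ to the remaining points gives
$$\operatorname{tr}(\Pi_rP_X)\le1+3(m-1)^2\lambda .$$
This also holds for $r=0$. Now sum Lemma 1, with $\kappa=1$, over an orthonormal basis. The levels below $r$ contribute at most $m\lambda$ to the sum on its right side, so
$$\Gamma\le\binom{k-r}{n-r}\varepsilon^{n-r}(1+3m^2\lambda).$$
For $n=r$, this follows directly from the preceding display. Since $N/\binom{k-r}{n-r}=\binom kr/\binom nr$, the lower bound follows.

For the upper bound, draw a uniform point $x$ and a uniform $r$-set $T$. Compute $\partial_Tf(x)$ with $2^r$ evaluations and return
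$$\hat D_S=\binom kr\binom nr^{-1}\,\mathbf 1[T\subseteq S]\;x_{S\setminus T}\,\partial_Tf(x).$$
This is unbiased, because $\mathbb E_x[x_{S\setminus T}\partial_Tf]=D_S$ for $T\subseteq S$. Since $\mathbb E(\partial_TG(x))^2=\varepsilon^r(1+\varepsilon)^{k-r}$, its ratio of second moments is $\binom kr\binom nr^{-1}\varepsilon^{r-n}(1+\varepsilon)^{k-r}$. ∎

### D.2 Budgets of at Least $2^n$

Fix $X$ with $|X|=m$. Order the subsets of $[k]$ by size, breaking ties by $\sum_{i\in S}2^i$. Call $S$ *standard* if $x_S$, restricted to $X$, is not a linear combination of earlier monomials. The standard monomials form a basis of $\mathbb R^X$, so there are $m$ of them.

Suppose $T$ is not standard and $i\notin T$. Multiplying the relation for $x_T$ by $x_i$ expresses $x_{T\cup\{i\}}$ through earlier monomials. Hence the standard sets are closed under taking subsets, and at most $K$ of them have size $n$.

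Let $(\mu_S)$ be the dual basis, so that $\hat\mu_S(T)=\mathbf 1[S=T]$ for standard $S,T$. Each $\mu_S$ annihilates every monomial of degree below $|S|$, since these are combinations of standard monomials of degree below $|S|$. The vectors
$$u_S=\varepsilon^{-|S|/2}\sum_x\mu_S(x)\phi(x)$$
span the range of $P_X$. As $\varepsilon\to0$, each $u_S$ converges to a vector supported on level $|S|$. The limits are linearly independent, as their standard coordinates show.

So $P_X$ converges to the projection onto their span, and $\operatorname{tr}(\Pi_nP_X)$ converges to the number of standard $n$-sets. There are finitely many choices of $X$. Therefore $\limsup\Gamma\le K$ and $\liminf R^*\ge N/K$.

Conversely, take a family attaining $K$, and permute the coordinates uniformly at random to obtain $\mathcal K$. Draw a uniform $x$. For each $T\in\mathcal K$, evaluate $f$ at $x$ with the coordinates in $T$ flipped. These values determine $\partial_Sf(x)$ for every $S\in\mathcal K$. The estimator
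$$\hat D_S=\frac NK\,\mathbf 1[S\in\mathcal K]\,\partial_Sf(x)$$
is unbiased, and its ratio of second moments is $(N/K)(1+\varepsilon)^{k-n}$. ∎

## E Proofs of the Extensions

### E.1 Proof of Theorem 4

Draw $a$ uniformly from $\{-1,1\}^k$, and put $h=\varepsilon^{n/2}\sum_{|S|=n}a_Sx_S$. Then $D_h[a]=\tau$. For $|T|=j\le n$, Lemma 3 gives $\|\partial_Th\|_4^2\le9^{n-j}\binom k{n-j}\varepsilon^n$. As $\lambda\le1/9$, it follows that $\|h\|_\lambda\le1$. By (8), both $f=G$ and $f=G+h$ satisfy $\mathbb E\|f\|_\lambda^2\le25n$.

Take $Z=\hat D[a]$. Under either cost, the conditional bias has root mean square at most $\tau/4$. Hence $\mathbb E_1Z-\mathbb E_0Z\ge\tau/2$. Since $\mathbb ED_G[a]^2\le\tau^2$, the conditional mean of $Z$ has root mean square at most $9\tau/4$. Both second moments of $Z$ are therefore at most $25nV+6\tau^2$.

The coefficient vector $\eta$ of $h$ satisfies $\mathbb E\eta\eta^\top=\Pi_n$. Under the cost $G$, it is independent of $X$, so $\mathbb E_0\|P_X\eta\|^2\le\Gamma$. Lemma 2(b) gives
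$$\tau^2/4\le\Gamma(50nV+12\tau^2).$$
By (4), $\Gamma\le3m^2\lambda\le1/100$. Thus $V\ge\tau^2/(400n\Gamma)$, and (9) finishes the proof. ∎

### E.2 Proof of Theorem 5

For the upper bound, draw $x\sim p_\theta$ and a uniform $n$-set $S$, and return $n!N\partial_Sf(x)$. This is unbiased and uses $2^n$ evaluations. Its second moment is at most $k^{\underline n}\lambda^n\|f\|_\lambda^2\le\|f\|_\lambda^2$.

For the lower bounds, note that $\varepsilon=k^{-2}$. The triangle inequality gives $\mathbb ED_G[\mathbf 1]^2\le\tau^2(1+\varepsilon)^k\le e$ at every $t$. Fix a cost $h=\langle\eta,\phi\rangle$. Apply Lemma 2(b) to $\alpha h$, divide by $\alpha^2$, and let $\alpha\to0$. With (8), this yields
$$D_h[\mathbf 1]^2\le2(10nV_t+e)\max_{|X|=m}\|P_X\eta\|^2. \tag{10}$$
Here $\|P_X\eta\|$ is the maximum of $|\sum_x\mu(x)h(x)|$ over all $\mu$ on $X$ with
$$\sum_Sk^{-2|S|}\hat\mu(S)^2=1. \tag{11}$$

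Fix such a $\mu$. Group the coordinates into classes according to their values on $X$. Choose one representative of each class, forming a set $Q$ with $|Q|\le2^m$. Let $k_i$ be the size of the class of $i\in Q$.

For $|S|>r$, inequality (5) gives $\hat\mu(S)^2\le m\sum_{T\subsetneq S}\hat\mu(T)^2$. By induction, every $S\subseteq Q$ therefore has a subset $T$ with
$$|T|\le r,\qquad|\hat\mu(S)|\le C_m|\hat\mu(T)|, \tag{12}$$
where $C_m$ depends only on $m$.

*The case $t=1-2/k$.* Let $h$ be the indicator of $x=\mathbf 1$. Its expectation is $((1+t)/2)^k$, so $D_h[\mathbf 1]\sim e^{-1}(k/2)^n$. The coordinates in $Q$ separate the points of $X$. By Fourier inversion, (12) and (11),
$$\max_x|\mu(x)|\le\max_{S\subseteq Q}|\hat\mu(S)|\le C_mk^r .$$
Thus $\|P_X\eta\|^2\le C_m^2k^{2r}$, and (10) gives the first bound.

*The case $t=0$.* Put $\delta=k^{-1/2}$, $\psi(x)=\exp(\mathrm i\delta\sum_ix_i)$ and $h=\operatorname{Re}(\mathrm i^{-n}\psi)$. The expectation of $\psi$ is $(\cos\delta+\mathrm it\sin\delta)^k$, so $D_h[\mathbf 1]\sim e^{-1/2}k^{n/2}$. On $X$ we have $\psi(x)=\prod_{i\in Q}(\cos(k_i\delta)+\mathrm ix_i\sin(k_i\delta))$. Hence
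$$\Big|\sum_x\mu(x)h(x)\Big|\le\sum_{S\subseteq Q}|\hat\mu(S)|\prod_{i\in S}|\sin(k_i\delta)| .$$
For each $S$, choose $T$ as in (12). Since $\sin^2y\le\min(1,y)$ for $y\ge0$, the square of the corresponding summand is at most
$$C_m^2\,\delta^{|T|}\,\hat\mu(T)^2\prod_{i\in T}k_i .$$
Replacing each element of $T$ by any member of its class gives $\prod_{i\in T}k_i$ sets with the same coefficient. So (11) implies $\hat\mu(T)^2\prod_{i\in T}k_i\le k^{2|T|}$.

Each squared summand is thus at most $C_m^2k^{3r/2}$, and there are at most $2^{2^m}$ summands. Substituting in (10) gives the second bound. ∎
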